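# Equilibrium portfolio selection under beliefs-dependent utilities with bounded relative risk aversion and a leverage cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-inconsistent problem of maximizing an expected certainty equivalent when the market coefficients and the utility function depend on an observable Markov chain. Earlier work treats two regimes and power utilities. We allow any finite number of regimes and one stock with a positive excess return in each. The utilities are increasing, and their relative risk aversion is bounded together with two derivatives in log-wealth. For every horizon and every finite leverage cap, there is exactly one equilibrium whose invested proportion is Hölder continuous in time and Lipschitz continuous in log-wealth. Without a cap there is at most one such equilibrium. It exists if relative risk aversion is bounded below by a positive constant and either the horizon is short enough or relative risk aversion varies slowly enough with wealth. This includes all CRRA utilities on every horizon. We also correct the treatment of the conditioning on the terminal regime in the earlier two-regime solution.

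**Key words.** Portfolio selection, beliefs-dependent utilities, regime-switching, certainty equivalents, time-inconsistency, degenerate parabolic systems

**MSC codes.** 93E20, 91G10, 35K65

## 1. Introduction

In the portfolio problem of Merton (1971), the investor knows the utility function by which terminal wealth will be judged. The evidence in Gordon and St-Amour (2000) and Guiso et al. (2018) suggests that risk aversion moves with the state of the market. Values of different utility functions cannot be compared, so Desmettre and Steffensen (2023) proposed averaging certainty equivalents. Chen, Guan and Liang (2024) carried this idea to a market driven by a Markov chain $\epsilon$, with the objective

$$\mathbb E\Big[(u^{\epsilon_T})^{-1}\big(\mathbb E[u^{\epsilon_T}(X_T^\pi)\mid\mathcal F_t,\epsilon_T]\big)\,\Big|\,\mathcal F_t\Big].\tag{1.1}$$

This objective is time-inconsistent, and one looks for an equilibrium in the sense of Strotz (1955) and Björk et al. (2017). Chen et al. state a verification theorem for general utilities. They solve their equations for two regimes and power utilities, where wealth factors out.

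To our knowledge, later existence results for averaged certainty equivalents also use utilities for which wealth factors out. Liang et al. (2024) and Cheng et al. (2025) characterize the deterministic equilibria for a static random CRRA coefficient. De Gennaro Aquino et al. (2025) let preferences follow a diffusion, prove a verification theorem, and solve a CRRA example numerically. General utilities are considered by Mbodji (2026), for time-inconsistency caused by discounting.

For additive costs depending on the initial time, Lü, Ma and Wang (2026a) prove global well-posedness with controlled, uniformly elliptic diffusion. In a second paper (2026b) they show that a continuous equilibrium may fail to exist when the diffusion degenerates. These results do not apply to (1.1). Here the objective is nonlinear in expectations, the equation for the value involves the gradients of the auxiliary functions, and the investor can switch the noise off.

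This paper makes three contributions, all under Assumption 2.2. Uniqueness always refers to the *regular* strategies of Definition 2.1.

(1) For any number of regimes, any horizon and any finite leverage cap, there is exactly one regular equilibrium (Theorem 4.1). The utilities need not be homogeneous or concave. The equilibrium proportion is bounded away from zero, although the investor is free to leave the stock market.

(2) Without a cap there is at most one regular equilibrium. For CRRA utilities it exists on every horizon (Corollary 5.1). If relative risk aversion has a positive lower bound, it exists up to a maximal horizon, which can be finite only if leverage blows up. It also exists on any given horizon when that risk aversion varies slowly enough (Theorem 5.3). We do not decide whether blow-up can occur.

(3) Our verification theorem is both necessary and sufficient, and it accounts for the effect of conditioning on $\epsilon_T$ on the chain. That effect is missing from the equations in the arXiv version of Chen et al., to which we refer throughout (Remarks 3.3 and 5.2).

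We first impose a positive floor on the position and use a fixed point scheme of the kind in Lü et al. (2026a). The main work is to remove the floor. If the effective risk aversion is at most $M$, the ellipticity constant is of order $M^{-2}$. We show that the gradients then have a Hölder exponent of order $M^{-3/2}$, and that this suffices for an iteration in the manner of Moser (1964) to bound $M$.

Polynomial dependence of the exponent on ellipticity is known for planar elliptic equations (Piccinini and Spagnolo 1972) and fails in higher dimensions (Guerra 2026). We also use the two-point method of Kruzhkov (1967), the determinant identity of Karlin and McGregor (1959), and an auxiliary function of a type familiar from triangular cross-diffusion systems.

Section 2 sets up the model and Section 3 gives the verification theorem. Section 4 proves the main theorem, Section 5 treats the problem without a cap, and Section 6 concludes.

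## 2. Financial model and problem formulation

### 2.1. The market

Let $W$ be a Brownian motion and $\epsilon$ an independent Markov chain on $S=\{1,\dots,N\}$ with an arbitrary generator $Q=[q_{ik}]$. In regime $i$ the interest rate is $r_i$, and the stock has drift $\mu_i$ and volatility $\sigma_i>0$. Put

$$\theta_i=\frac{\mu_i-r_i}{\sigma_i},\qquad p_{ij}(\tau)=(e^{\tau Q})_{ij},\qquad S_i=\{j:p_{ij}(\tau)>0\text{ for }\tau>0\}.$$

### 2.2. Wealth and trading strategies

If the amount $\pi(t,x,i)$ is held in the stock, wealth satisfies

$$dX_t=\big[r_{\epsilon_t}X_t+(\mu_{\epsilon_t}-r_{\epsilon_t})\pi(t,X_t,\epsilon_t)\big]dt+\sigma_{\epsilon_t}\pi(t,X_t,\epsilon_t)\,dW_t.\tag{2.1}$$

We use the variables $\tau=T-t$ and $y=\log x$ on the strip $D_T=[0,T]\times\mathbb R$. The parabolic Hölder spaces of bounded functions are $C^\beta$ and $C^{2+\beta}$, with norms $\|\cdot\|_\beta$ and $\|\cdot\|_{2+\beta}$.

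**Definition 2.1.** For $0<L<\infty$, $\Pi_L$ is the set of Borel strategies with $|\pi|\le Lx$ for which (2.1) has a unique positive strong solution from every initial point. Put $\Pi_\infty=\bigcup_L\Pi_L$. The *exposure* of $\pi$ is

$$a_i(\tau,y)=\sigma_ie^{-y}\pi(T-\tau,e^y,i).$$

The strategy is *regular* if each $a_i$ belongs to $C^\beta(D_T)$ for some $\beta\in(0,1)$ and is Lipschitz in $y$, uniformly in $\tau$.

The class $\Pi_\infty$ corresponds to the admissible class of Chen et al. (2024, Definition 4.1).

### 2.3. The objective and equilibrium strategies

Let $u^j$ be the utility in terminal regime $j$. Set $U_j(y)=u^j(e^y)$ and $\gamma_j=1-U_j''/U_j'$, so that $\gamma_j(y)$ is the relative risk aversion at wealth $e^y$. The following is assumed throughout.

**Assumption 2.2.** For all $i,j\in S$ we have $\theta_i>0$, $u^j\in C^4(0,\infty)$ and $(u^j)'>0$. Moreover $|\gamma_j|,|\gamma_j'|,|\gamma_j''|\le\bar\gamma$ for a constant $\bar\gamma$.

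Examples are CRRA utilities, their finite sums, and their shifts $u(x+c)$ with $c>0$. Exponential utility is excluded.

The objective (1.1) is

$$J^\pi(t,x,i)=\sum_{j\in S_i}p_{ij}(T-t)\,(u^j)^{-1}\big(\mathbb E_{t,x,i}[u^j(X_T^\pi)\mid\epsilon_T=j]\big).\tag{2.2}$$

**Definition 2.3.** Let $0<L\le\infty$. A regular $\hat\pi\in\Pi_L$ is a *regular equilibrium in $\Pi_L$* if

$$\limsup_{h\downarrow0}\frac{J^{\pi_h}(t,x,i)-J^{\hat\pi}(t,x,i)}h\le0$$

for all $t<T$, $x>0$, $i\in S$ and $\pi\in\Pi_L$. Here $\pi_h$ equals $\pi$ on $[t,t+h)$ and $\hat\pi$ afterwards.

The deviations $\pi$ need not be regular. By *the data* we mean $Q$, the market coefficients, $T$, a finite cap $L$, and $\bar\gamma$.

## 3. Verification theorem

### 3.1. A necessary and sufficient condition

For a strategy with exposure $a$, define

$$F^{ij}(\tau,y)=\mathbb E_{T-\tau,e^y,i}\big[u^j(X_T)\mathbf 1_{\{\epsilon_T=j\}}\big].$$

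For $j\in S_i$ put

$$v^{ij}=U_j^{-1}(F^{ij}/p_{ij}),\qquad w^i=\log\sum_{j\in S_i}p_{ij}e^{v^{ij}},\qquad\omega^{ij}=p_{ij}e^{v^{ij}-w^i},$$

with $v^{ij}(0,y)=y$. Thus $J=e^{w^i}$, $\sum_j\omega^{ij}=1$ and $w^i_y=\sum_j\omega^{ij}v^{ij}_y$. Where the derivatives exist, define the *effective risk aversion* $R^i$ by

$$R^i=\kappa^i-\frac{w^i_{yy}}{w^i_y},\qquad\kappa^i=1-w^i_y+\frac1{w^i_y}\sum_{j\in S_i}\omega^{ij}\gamma_j(v^{ij})(v^{ij}_y)^2.\tag{3.1}$$

Finally, let $\mathcal L_i^c=(r_i+\theta_ic-\frac12c^2)\partial_y+\frac12c^2\partial_{yy}$.

**Lemma 3.1.** *If $|a_i|\le\sigma_iL<\infty$, then $|v^{ij}-y|\le C_0$ and $|w^i-y|\le C_0$, where $C_0$ depends only on the data. If the strategy is regular, each $F^{ij}$ is locally Hölder continuous on $D_T$, and the difference quotients of $v^{ij}$ in $y$ lie between two positive constants, which may depend on the strategy.*

*Proof.* Given the path of $\epsilon$, the process $Y=\log X$ has bounded drift and volatility. Hence $Y_T-y$ has bounded conditional exponential moments of every order. The function $U_j$ is a concave function of $e^{(1+\bar\gamma)y}$ and a convex function of $-e^{-(1+\bar\gamma)y}$. Jensen's inequality gives the first claim.

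For a regular strategy, $Y_T^{y'}-Y_T^y=(y'-y)\mathcal E$, where $\mathcal E$ is a stochastic exponential with bounded coefficients. Its conditional moments of all positive and negative orders are bounded. The mean value theorem and $|(\log U_j')'|\le1+\bar\gamma$ give the bounds on difference quotients. The Markov property then gives local $\frac12$-Hölder continuity of $F^{ij}$ in $\tau$. ∎

**Theorem 3.2 (Verification).** *Let $0<L\le\infty$ and let $\hat\pi\in\Pi_L$ be regular, with exposure $a$. Fix $i$ and a point $(\tau,y)$ with $\tau>0$ near which all $F^{ij}$, $j\in S_i$, are $C^{1,2}$. The inequality of Definition 2.3 holds at this point for all $\pi\in\Pi_L$ if and only if $a_i(\tau,y)$ maximizes*

$$g(c)=\theta_ic-\tfrac12R^i(\tau,y)c^2\quad\text{over }|c|\le\sigma_iL.$$

*Proof.* Let $Y$ be the log-wealth under a deviation $\pi$, and $c_u$ its exposure at time $u$. By the Markov property,

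$$F_h^j:=\mathbb E\big[u^j(X_T^{\pi_h})\mathbf 1_{\{\epsilon_T=j\}}\big]=\mathbb E\big[F^{\epsilon_{t+h},j}(\tau-h,Y_{t+h})\big].$$

The $F^{kj}$ are continuous and grow at most exponentially. So the paths on which $\epsilon$ jumps in $[t,t+h]$ contribute $h\sum_{k\ne i}q_{ik}F^{kj}(\tau,y)+o(h)$.

Let $\mathbb E^0$ denote expectation given that no such jump occurs. The probability that $Y$ leaves a fixed neighbourhood of $y$ by time $t+h$ is exponentially small in $1/h$. Itô's formula therefore gives

$$F_h^j=F^{ij}+h\Big(\sum_kq_{ik}F^{kj}-F^{ij}_\tau\Big)+\mathbb E^0\int_t^{t+h}\mathcal L_i^{c_u}F^{ij}\,du+o(h),$$

with all functions evaluated at $(\tau,y)$. For $\pi=\hat\pi$ the left side equals $F^{ij}$. Subtracting this case, we obtain

$$F_h^j-F^{ij}=\mathbb E^0\int_t^{t+h}(\mathcal L_i^{c_u}-\mathcal L_i^{a_i})F^{ij}\,du+o(h).$$

The derivative of $J$ with respect to $F^{ij}$ is $e^{v^{ij}}/U_j'(v^{ij})$. Substituting $F^{ij}=p_{ij}U_j(v^{ij})$ and using (3.1),

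$$\sum_{j\in S_i}\frac{e^{v^{ij}}}{U_j'(v^{ij})}\mathcal L_i^cF^{ij}=e^{w^i}w^i_y\,\big(r_i+g(c)\big).$$

Hence

$$J^{\pi_h}-J^{\hat\pi}=e^{w^i}w^i_y\;\mathbb E^0\int_t^{t+h}\big[g(c_u)-g(a_i)\big]du+o(h).$$

Since $w^i_y>0$, the condition is sufficient. Deviations with constant exposure show that it is necessary. ∎

### 3.2. The equilibrium feedback function

Let $L<\infty$ and $\bar a_i=\sigma_iL$. For every real $R$, the function $\theta_ic-\frac12Rc^2$ has the unique maximizer

$$b_i(R)=\frac{\theta_i}{\max\{R,\theta_i/\bar a_i\}}$$

on $[-\bar a_i,\bar a_i]$. Its maximum $H_i(R)$ satisfies $H_i'=-\frac12b_i^2$. The extended HJB system is therefore

$$F^{ij}_\tau=\mathcal L_i^{a_i}F^{ij}+\sum_kq_{ik}F^{kj},\qquad F^{ij}(0,y)=\mathbf 1_{\{i=j\}}U_j(y),\tag{3.2}$$

$$a_i=b_i(R^i).\tag{3.3}$$

Let $\Psi_j(y,d)=(U_j(y+d)-U_j(y))/U_j'(y)$. For $d$ in a bounded set, $\Psi_j$ and its derivatives up to order three are bounded, and $\partial_d\Psi_j$ is bounded away from zero. Since $p_{ij}'=\sum_kq_{ik}p_{kj}$, (3.2) gives, for $v=v^{ij}$ and $w=w^i$,

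$$v_\tau=(r_i+\theta_ia_i)v_y+\tfrac12a_i^2\big[v_{yy}-v_y+(1-\gamma_j(v))v_y^2\big]+n^{ij},\tag{3.4}$$

$$w_\tau=\big(r_i+\theta_ia_i-\tfrac12a_i^2R^i\big)w_y+s^i.\tag{3.5}$$

Here

$$n^{ij}=\sum_{k\ne i:\ j\in S_k}\frac{q_{ik}p_{kj}}{p_{ij}}\Psi_j(v^{ij},v^{kj}-v^{ij}),\qquad s^i=\sum_{j\in S_i}e^{v^{ij}-w^i}\big(p_{ij}'+p_{ij}n^{ij}\big).$$

The factor $1/p_{ij}$ cancels in $s^i$, so $s^i$ is not singular at $\tau=0$.

**Remark 3.3.** Chen et al. (2024, Theorem 3.4) use the operator in (3.2) with terminal value $u^j$ in every regime $i$. That problem is solved by the unconditioned expectation $\mathbb E_{t,x,i}[u^j(X_T)]$. Conditioning on $\epsilon_T=j$ changes the jump rates to $q_{ik}p_{kj}/p_{ij}$, which are the rates in $n^{ij}$. De Gennaro Aquino et al. (2025) make the corresponding change of dynamics for a diffusion.

## 4. Global existence and uniqueness

**Theorem 4.1.** *Under Assumption 2.2, for all $T,L\in(0,\infty)$ there is exactly one regular equilibrium $\hat\pi^L$ in $\Pi_L$. It is given by a classical solution of (3.2)–(3.3) and satisfies*

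$$c\,x\le\hat\pi^L(t,x,i)\le Lx$$

*for some $c>0$. The constant $c$ and the Hölder and Lipschitz bounds of the exposure depend only on the data.*

The maximizer $b_i(R)$ is positive, so the theorem also holds under the constraint $0\le\pi\le Lx$. For $L=1$ this is the market without borrowing or short selling.

The proof uses three standard facts about bounded solutions on $D_T$. In each, the leading coefficient lies between two positive constants, and the same constants serve on shorter strips.

**(P1)** (De Giorgi–Nash estimate and Gaussian bounds; Aronson 1968, Ladyzhenskaya et al. 1968.) Suppose that

$$g_\tau=(Ag_y+B_1g+f_1)_y+B_2g_y+B_3g+f_2$$

with bounded measurable coefficients and constant initial value $g_0$. Then $\|g\|_\beta\le C(|g_0|+\|f_1\|_\infty+\|f_2\|_\infty)$ for small $\beta$. If $f_1=f_2=0$ and $g_0=1$, then $g\ge1/C$. The range of $\beta$ and the constant $C$ depend only on $T$ and the bounds on the coefficients.

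**(P2)** (Schauder estimates; Ladyzhenskaya et al. 1968, Krylov and Priola 2010.) If the coefficients and $f$ lie in $C^\beta$, the problem

$$z_\tau=Az_{yy}+B_1z_y+B_2z+f,\qquad z(0,\cdot)=0,$$

has a unique solution, and $\|z\|_{2+\beta}\le C\|f\|_\beta$. If they are only bounded, measurable in $\tau$ and uniformly $\beta$-Hölder in $y$, the spatial estimate still holds. By interpolation, $z$, $z_y$ and $z_{yy}$ are then bounded in $C^\beta$.

**(P3)** (Evans–Krylov–Safonov theory; Wang 1992, Krylov 2018.) Let $0<\delta<\bar a$, let $\beta$ be small depending on $\delta/\bar a$, and let $(f_c)$ be bounded in $C^\beta$. The problem

$$z_\tau=\sup_{\delta\le c\le\bar a}\{\tfrac12c^2z_{yy}+f_c\},\qquad z(0,\cdot)=0,$$

has a unique solution in $C^{2+\beta}$, and $\|z\|_{2+\beta}\le C\sup_c\|f_c\|_\beta$.

### 4.1. The system with a floor

Fix $0<\delta<\min_i\bar a_i$ and replace (3.3) by

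$$a_i=\max\{\delta,b_i(R^i)\}.\tag{4.1}$$

The right side is the maximizer over $[\delta,\bar a_i]$. For a Hölder continuous exposure with $\delta\le a_i\le\bar a_i$, the wealth equation has a unique weak solution. The functions $F^{ij}$ are thus defined, and they solve (3.2) by the Feynman–Kac formula. Constants in this subsection may depend on $\delta$.

**Lemma 4.2.** *Let $\beta$ be small, depending on $\delta$ and the data. Let $a\in C^\beta$ with $\delta\le a_i\le\bar a_i$.*

*(a) The functions $v^{ij}-y$, $v^{ij}_y$, $w^i_y$, $1/w^i_y$, $\kappa^i$ and $s^i$ are bounded in $C^\beta$ independently of $\|a\|_\beta$.*

*(b) We have $v^{ij}_{yy}\in C^\beta$ and $w^i-y\in C^{2+\beta}$, with bounds depending on $\|a\|_\beta$. Also $R^i(0,y)=\gamma_i(y)$.*

*(c) If $\tilde a$ is another such exposure, then on every strip $D_\tau$ with $\tau\le T$,*

$$\|v^{ij}-\tilde v^{ij}\|_\beta+\|v_y^{ij}-\tilde v_y^{ij}\|_\beta\le C\|a-\tilde a\|_\infty,$$

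*where $C$ may depend on $\|a\|_\beta$ and $\|\tilde a\|_\beta$ but not on $\tau$.*

*Proof.* **Step 1: a fixed path of the chain.** Fix $j$ and a path of $\epsilon$. Let $\psi(\tau,y)$ be the expectation of $U_j(Y_T)$ given this path and $Y_{T-\tau}=y$. Put

$$\chi=\frac{\psi-U_j}{U_j'},\qquad g=\frac{\psi_y}{U_j'}=1+(1-\gamma_j)\chi+\chi_y.$$

With $A=a^2/2$ and $B=r+\theta a-\gamma_jA$ evaluated along the path,

$$\chi_\tau=Ag_y+Bg,\qquad g_\tau=(\partial_y+1-\gamma_j)(Ag_y+Bg),\tag{4.2}$$

and $\chi=0$, $g=1$ at $\tau=0$.

By (P1), $g$ is bounded in $C^\beta$ and bounded away from zero. The maximum principle bounds $\chi$, and hence $\chi_y$. Then $\chi_\tau=A\chi_{yy}+O(1)$, and comparison with parabolas shows that $\chi$ is $\frac12$-Hölder in $\tau$. None of these bounds involves $\|a\|_\beta$. By (P2), $\psi_{yy}/U_j'$ is bounded in $C^\beta$ in terms of $\|a\|_\beta$.

The differences $\chi-\tilde\chi$ and $g-\tilde g$ satisfy (4.2) with zero initial values and with a term $O(\|a-\tilde a\|_\infty)$ added to $Ag_y+Bg$. The same reasoning bounds their $C^\beta$ norms by $C\|a-\tilde a\|_\infty$. All these bounds are uniform in the path.

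**Step 2: averaging.** Let $\phi$ be any of the functions just bounded in $C^\beta$. Its value at $\tau$ depends only on the path on $[T-\tau,T]$, and $\phi(0,\cdot)$ does not depend on the path. Set

$$\bar\phi(\tau,y)=\mathbb E[\phi(\tau,y)\mid\epsilon_{T-\tau}=i,\ \epsilon_T=j].$$

Hölder continuity in $y$ passes to $\bar\phi$ directly. For the time variable, let $\tau<\tau'$. The conditioned chain started from $i$ at $T-\tau'$ is at $i$ at time $T-\tau$ with probability

$$\frac{p_{ii}(\tau'-\tau)\,p_{ij}(\tau)}{p_{ij}(\tau')}\ge1-C\,\frac{\tau'-\tau}{\tau'}.$$

Indeed, $p_{ij}(\tau)$ is an integer power of $\tau$ times a smooth positive function on $[0,T]$. On this event, the chain continues as the conditioned chain started from $i$ at $T-\tau$. Since $|\phi(\tau,y)-\phi(0,y)|\le\|\phi\|_\beta\tau^{\beta/2}$,

$$|\bar\phi(\tau',y)-\bar\phi(\tau,y)|\le\Big[(\tau'-\tau)^{\beta/2}+C\tau^{\beta/2}\frac{\tau'-\tau}{\tau'}\Big]\sup\|\phi\|_\beta,$$

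where the supremum is over paths. Thus $\|\bar\phi\|_\beta\le C\sup\|\phi\|_\beta$.

With $v=v^{ij}$, the averages of $\chi$, $g$ and $\psi_{yy}/U_j'$ are

$$\Psi_j(y,v-y),\qquad\frac{U_j'(v)}{U_j'(y)}v_y,\qquad\frac{U_j'(v)}{U_j'(y)}\big[v_{yy}+(1-\gamma_j(v))v_y^2\big].$$

Since $|v-y|\le C_0$, solving successively for $v-y$, $v_y$ and $v_{yy}$ proves the claims about $v$ and bounds $v_y$ away from zero. The remaining claims follow from the definitions and (3.5). ∎

**Lemma 4.3.** *On each $D_\tau$ with $\tau\le T$, the system (3.2), (4.1) has exactly one Hölder continuous solution $a$. For this solution $R^i_y$ is bounded and continuous. The Hölder norms of $a$ and $R^i$, and the bound on $R^i_y$, depend only on $\delta$ and the data.*

*Proof.* **Existence.** Given $a$ as in Lemma 4.2, use (P3) to solve

$$z^i_\tau=\max_{\delta\le c\le\bar a_i}\Big\{\tfrac12c^2(z^i_{yy}-\kappa^iw^i_y)+(r_i+\theta_ic)w^i_y\Big\}+s^i,\qquad z^i(0,\cdot)=0.$$

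The maximizer is

$$(\mathcal Ta)_i=\max\{\delta,\ b_i(\kappa^i-z^i_{yy}/w^i_y)\}.$$

By Lemma 4.2(a), $\|\mathcal Ta\|_\beta\le K_0$ with $K_0$ independent of $a$. So $\mathcal T$ maps the set $\{a:\delta\le a_i\le\bar a_i,\ \|a\|_\beta\le K_0\}$ into itself. This set is convex and compact for locally uniform convergence.

The map $\mathcal T$ is continuous on it, by Lemma 4.2(b), the Arzelà–Ascoli theorem, and uniqueness for (3.2) and in (P3). The Schauder–Tychonoff theorem gives a fixed point. At a fixed point, $z^i$ and $w^i-y$ solve the same linear equation, by (3.5). They coincide, and (4.1) follows.

**Regularity.** Under (4.1), equation (3.5) reads

$$w_\tau=\mathcal G(w_{yy},w_y,\kappa,s).\tag{4.3}$$

The function $\mathcal G$ is locally $C^{1,1}$ on $\{w_y>0\}$, and its derivative in $w_{yy}$ lies in $[\delta^2/2,\bar a_i^2/2]$. By Lemma 4.2(b), $w_{yy}$, $\kappa_y$ and $s_y$ belong to $C^\beta$. Applying (P2) to difference quotients of (4.3) in $y$ gives $w_y\in C^{2+\beta}$. Hence $R^i_y$ is bounded and continuous.

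**Uniqueness.** Let $a$ and $\tilde a$ be two solutions, and take $\beta$ small enough for both. Subtract their equations (4.3). Lemma 4.2(c) and (P2) give

$$\|R-\tilde R\|_\beta\le C\|a-\tilde a\|_\infty$$

on every shorter strip. Suppose that $a=\tilde a$ on $D_{\tau'}$, which is true for $\tau'=0$. Then $R=\tilde R$ there, so on $D_{\tau'+h}$

$$\|a-\tilde a\|_\infty\le C\|R-\tilde R\|_\infty\le Ch^{\beta/2}\|a-\tilde a\|_\infty.$$

Equality therefore extends by a fixed small step $h$, and finitely many steps finish the proof. ∎

### 4.2. Estimates independent of the floor

Put $\delta_0=\frac12\min_ib_i(\bar\gamma+1)$. Since $R^i(0,\cdot)=\gamma_i$, the solution with floor $\delta_0$ satisfies $R^i\le\bar\gamma+1$ on $D_{2\tau_0}$, for some $\tau_0\in(0,T/2]$ depending only on the data. By uniqueness, all solutions with $\delta\le\delta_0$ agree on $D_{2\tau_0}$.

Fix $\delta\le\delta_0$. Let $\tau_1\in[2\tau_0,T]$ be the largest time such that $a_i=b_i(R^i)$ on $D_{\tau_1}$ for all $i$. **Constants in this subsection do not depend on $\delta$.**

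**Proposition 4.4.** *There is $M_*$, depending only on the data, such that $R^i\le M_*$ on $D_{\tau_1}$ for all $i$.*

We prove three lemmas first. They concern the strip $D=[\tau_0,\tau_1]\times\mathbb R$.

**Lemma 4.5.** *On $D$ we have $C^{-1}\le w^i_y\le C$ and $0<v^{ij}_y\le C$. Consequently $n^{ij}$, $s^i$ and their $y$-derivatives are bounded by $C$.*

*Proof.* On $D$ the weights $p_{ij}$ and $\omega^{ij}$, $j\in S_i$, are bounded away from zero. Hence $0<v^{ij}_y\le Cw^i_y$, and $n^{ij}$ and $s^i$ are bounded. As a function of the $v^{kj}$, $s^i$ has bounded partial derivatives, and those with $k\ne i$ are nonnegative. Dropping the index $i$, we have constants $C_1,C_2>0$ with

$$w_\tau=\big(r+H(\kappa-w_{yy}/w_y)\big)w_y+s,\qquad|\kappa-1|\le C_1w_y,\qquad s+C_2w\text{ nondecreasing in }y.\tag{4.4}$$

At $\tau=\tau_0$ the claimed bounds hold by Lemma 4.2(a) with $\delta=\delta_0$.

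For a barrier $\phi$, consider

$$\Delta=w(\tau,y_2)-w(\tau,y_1)-\phi(\tau,\xi),\qquad0\le\xi=y_2-y_1\le\xi_0.$$

We may assume that the relevant extremum of $\Delta$ is attained. Otherwise replace $(w-y,\kappa,s)$ by a limit of translates in $y$. Such a limit exists by Lemma 4.2 and satisfies (4.4) and the same bounds. At an extremum with $0<\xi<\xi_0$ we have $w_y(y_1)=w_y(y_2)=\phi_\xi$.

*Upper bound.* Take $\phi=(C_1+1)^{-1}\log(1+\xi/\varepsilon)$, so that $\phi_{\xi\xi}=-(C_1+1)\phi_\xi^2$. Choose $\xi_0$ small, and then $\varepsilon\le\xi_0$ small. This makes $\phi_\xi$ as large as we wish on $[0,\xi_0]$ and gives $\phi(\xi_0)\ge\xi_0+2C_0$. So $\Delta\le0$ when $\tau=\tau_0$ or $\xi\in\{0,\xi_0\}$.

At a positive maximum, $w_{yy}(y_2)\le\phi_{\xi\xi}$ and $w_{yy}(y_1)\ge-\phi_{\xi\xi}$. Therefore $R(y_2)\ge1+\phi_\xi$ and $R(y_1)\le1-\phi_\xi$, and

$$0\le\Delta_\tau\le\phi_\xi\big[H(1+\phi_\xi)-H(1-\phi_\xi)\big]+2\|s\|_\infty.$$

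The right side is negative when $\phi_\xi$ is large. Hence $\Delta\le0$ and $w_y\le\phi_\xi(0)$.

*Lower bound.* Take $\xi_0=2C_0+1$ and $\phi=\varepsilon e^{-(C_2+1)\tau}(e^{C_1\xi}-1)$. For small $\varepsilon$ we have $\phi_\xi\le1$, and $\Delta\ge0$ when $\tau=\tau_0$ or $\xi\in\{0,\xi_0\}$.

At a negative minimum, $w_{yy}(y_2)\ge C_1\phi_\xi$ and $w_{yy}(y_1)\le-C_1\phi_\xi$. So $R(y_2)\le1\le R(y_1)$, and

$$0\ge\Delta_\tau\ge-C_2\big(w(y_2)-w(y_1)\big)+(C_2+1)\phi\ge\phi>0.$$

This contradiction gives $w_y\ge\phi_\xi(\tau,0)$. ∎

The next lemma is a general statement in one space dimension. A *cylinder of radius $\rho$* with top $(\tau,y)$ is the set $[\tau-\rho^2,\tau]\times[y-\rho,y+\rho]$.

**Lemma 4.6.** *Let $v$ be a classical solution of $v_\tau=Av_{yy}+g$ on $D$. Assume that $A$ and $g$ are Hölder continuous, that $A$ is Lipschitz in $y$, and that*

$$\lambda\le A\le C_*,\qquad|g|\le C_*,\qquad|v_y|\le C_*.$$

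*There are $\lambda_0>0$ and $C$, depending only on $C_*$, with the following property. If $0<\lambda\le\lambda_0$ and $\beta=\lambda^{3/4}$, then the oscillation of $v_y$ on any cylinder of radius $\rho$ in $[\tau_0+\lambda,\tau_1]\times\mathbb R$ is at most $C\rho^\beta$.*

*Proof.* Write $\eta=v_y$. Let $P(y,dz)$ be the Markov kernel that carries solutions of $\varphi_\tau=(A\varphi_y)_y$ from time $\tau-h$ to time $\tau$. It is the transition kernel of a one-dimensional diffusion and has a positive continuous density.

**Step 1: the source term.** Let $d$ solve $d_\tau=Ad_{yy}+g$ with $d=0$ at time $\tau-h$. Then $|d|\le C_*h$. The functions $\pm(d(y_2)-d(y_1))$ satisfy

$$\big(\partial_\tau-A(y_1)\partial_{y_1}^2-A(y_2)\partial_{y_2}^2\big)(\cdot)\le2C_*.$$

On $0\le\xi=y_2-y_1\le\xi_0=2\sqrt{\lambda h}$, the maximum principle bounds them by $C_*\lambda^{-1}(\xi_0\xi-\xi^2/2)$. Hence $|d_y|\le2C_*\sqrt{h/\lambda}$. Since $(v-d)_y$ solves the divergence form equation,

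$$\|\eta(\tau)-P\eta(\tau-h)\|_\infty\le C\sqrt{h/\lambda}.\tag{4.5}$$

**Step 2: tails and overlap of the kernel.** Let $y_1<y_2$, and let the interval $I_1$ lie to the left of the interval $I_2$. Run independent diffusions from $y_1$ and $y_2$ and exchange them at their first meeting. As in Karlin and McGregor (1959), this shows that

$$P(y_1,I_1)P(y_2,I_2)-P(y_1,I_2)P(y_2,I_1)$$

is the probability of ending in $I_1\times I_2$ without meeting. It is therefore nonnegative, and the density ratio $dP(y_2,\cdot)/dP(y_1,\cdot)$ is nondecreasing. Two consequences follow:

- the function $\varphi_z(y)=P(y,[z,\infty))$ is nondecreasing in $y$;
- the signed measure $\mathfrak m=P(y_2,\cdot)-P(y_1,\cdot)$ has total variation $2\sup_z[\varphi_z(y_2)-\varphi_z(y_1)]$.

Let $f$ be the value at time $\tau$ of the solution of $f_\tau=Af_{yy}$ that equals $(y-z)_+$ at time $\tau-h$. Then $f'=\varphi_z$. The solutions with the constant coefficients $\lambda$ and $C_*$ are convex, so they are a subsolution and a supersolution. This gives

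$$f(z)\ge\tfrac12\sqrt{\lambda h},\qquad0\le f(y)-(y-z)_+\le C\sqrt h\,e^{-|y-z|/\sqrt h}.\tag{4.6}$$

Since $f'$ is monotone, the second bound implies

$$P\big(y,\{z:|z-y|>k\sqrt h\}\big)\le Ce^{-k},\qquad k>0.\tag{4.7}$$

Now let $y_2-y_1\le\lambda\sqrt h$. We claim that for small $\lambda$,

$$\tfrac12|\mathfrak m|(\mathbb R)\le1-2\lambda^{2/3}.\tag{4.8}$$

Otherwise, for some $z$ we have $\varphi_z<2\lambda^{2/3}$ on $(-\infty,y_1]$ and $1-\varphi_z<2\lambda^{2/3}$ on $[y_2,\infty)$. Put $\ell=\sqrt h\log(1/\lambda)$. If $z\le y_2$, integrate $f'$ over $[z-\ell,z]$. If $z>y_2$, integrate $1-f'$ over $[z,z+\ell]$. In both cases the second bound in (4.6) gives

$$f(z)\le C\lambda\sqrt h+2\lambda^{2/3}\ell.$$

For small $\lambda$ this contradicts the first bound in (4.6).

**Step 3: iteration.** Define

$$\Omega(\tau,\rho)=\sup_{|y-y'|\le\rho}|\eta(\tau,y)-\eta(\tau,y')|.$$

Take $h=\lambda^2\rho^2$ and $0<y_2-y_1\le\lambda^2\rho$, and abbreviate $\Omega=\Omega(\tau-h,\rho)$. Let $I$ be the interval of length $\rho$ centred at $y_1$, and let $c$ be the midpoint of the range of $\eta(\tau-h,\cdot)$ on $I$. Then

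$$|\eta(\tau-h,z)-c|\le\frac\Omega2+\frac{2\Omega|z-y_1|}\rho\mathbf 1_{\{z\notin I\}}.$$

Integrate against $|\mathfrak m|$. By (4.8), the first term contributes at most $(1-2\lambda^{2/3})\Omega$. By (4.7), the second contributes at most $Ce^{-1/(2\lambda)}\Omega$. Since $\mathfrak m(\mathbb R)=0$, (4.5) gives for small $\lambda$

$$\Omega(\tau,\lambda^2\rho)\le(1-\lambda^{2/3})\,\Omega(\tau-\lambda^2\rho^2,\rho)+C\rho.$$

Apply this with $\rho=1,\lambda^2,\lambda^4,\dots$. The total time used is less than $\lambda$, so

$$\Omega(\tau,\lambda^{2k})\le C(1-\lambda^{2/3})^k\qquad\text{for }\tau\ge\tau_0+\lambda.$$

For small $\lambda$ we have $\frac12\le1-\lambda^{2/3}\le\lambda^{2\beta}$. Therefore $\Omega(\tau,\rho)\le C\rho^\beta$ for all $\rho>0$.

Finally, if $\tau-h\ge\tau_0+\lambda$, then (4.5), (4.7) and $|\eta|\le C_*$ give

$$|\eta(\tau,y)-\eta(\tau-h,y)|\le Ch^{\beta/2}+C\min\{1,\sqrt{h/\lambda}\}\le Ch^{\beta/2},$$

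because $\lambda^{-\beta/2}\le2$. ∎

For the rest of this subsection, fix $i$ and drop it from the notation. Replace every function $\phi(\tau,y)$ by $\phi(\tau,y-r_i\tau)$, which removes $r_i$ from (3.4) and (3.5). Put $A=a^2/2$ and $\eta=(v^{ij}_y)_{j\in S_i}$. By Lemma 4.5, (3.4) becomes the vector equation

$$v_\tau=A\eta_y+aB+n,\qquad|B|+|n|+|n_y|+|\eta|\le C.\tag{4.9}$$

**Lemma 4.7.** *There is $C_3$ with the following property. Let $\nu>0$, and let $\Phi>0$ be a locally $C^{1,1}$ function with $0<\Phi''\le\nu\Phi'$ and $(\Phi')^2\le2\Phi\Phi''$. Let $\eta_0$ be a value of $\eta$, and put*

$$K=C_3(1+\nu),\qquad Z=R+K|\eta-\eta_0|^2.$$

*For every smooth $\zeta$ that decays exponentially in $y$ together with its first derivatives,*

$$\frac d{d\tau}\int\Phi\zeta^2+\frac12\int A\Phi''Z_y^2\zeta^2\le C\int\Big[\Phi''(K^2+R_+^2+R_-^4)+K\Phi'\Big]\zeta^2+C\int\Phi\,(\zeta_y^2+|\zeta\zeta_\tau|).\tag{4.10}$$

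*Here $\Phi$ and its derivatives are evaluated at $Z$, the integrals are over $y\in\mathbb R$, and $C$ and $C_3$ depend only on the data.*

*Proof.* The identities below hold weakly. The chain rule applies because, for fixed $\delta$, the functions $\eta_y$, $R$ and $R_y$ are bounded. By (4.9),

$$\eta_\tau=(A\eta_y+aB)_y+n_y.\tag{4.11}$$

By (3.1), $\kappa=\mathsf k(\tau,v,\eta)$ for a function $\mathsf k$ whose first and second derivatives are bounded along the solution, by Lemma 4.5. Hence

$$\kappa_\tau=\mathsf k_\tau+\mathsf k_v\cdot v_\tau+\mathsf k_\eta\cdot\eta_\tau=\big(\mathsf k_\eta\cdot(A\eta_y+aB)\big)_y+O(1+A|\eta_y|^2).$$

Differentiate $w_\tau=H(R)w_y+s$ in $y$. Using $H'(R)=-A$ and $(\log w_y)_y=\kappa-R$, we get

$$(\log w_y)_\tau=-AR_y+H(R)(\kappa-R)+s_y/w_y.$$

Here $H(R)=\theta^2/(2R)$ for $R\ge\theta/\bar a$, and $H$ is affine below that value. So $|H(R)(\kappa-R)|\le C(1+R_-^2)$. Differentiating once more,

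$$R_\tau=\big(AR_y+O(A|\eta_y|+1+R_-^2)\big)_y+O(1+A|\eta_y|^2).$$

By (4.11), the function $V=|\eta-\eta_0|^2$ satisfies

$$V_\tau=\big(AV_y+O(a)\big)_y-2A|\eta_y|^2+O(1+a|\eta_y|).$$

For large $C_3$, adding these equations gives

$$Z_\tau\le(AZ_y+G)_y-KA|\eta_y|^2+CK,\qquad|G|\le C(A|\eta_y|+1+R_-^2+Ka).$$

Since $1/a\le C(1+R_+)$,

$$G^2/A\le C\big(A|\eta_y|^2+K^2+R_+^2+R_-^4\big).$$

Test the inequality for $Z$ with $\Phi'\zeta^2$. Young's inequality and $(\Phi')^2\le2\Phi\Phi''$ give

$$-(AZ_y+G)(\Phi''Z_y\zeta^2+2\Phi'\zeta\zeta_y)\le-\tfrac12A\Phi''Z_y^2\zeta^2+2\Phi''\frac{G^2}A\zeta^2+10A\Phi\zeta_y^2.$$

The resulting term $C\Phi''A|\eta_y|^2$ is at most $C\nu\Phi'A|\eta_y|^2$. It is absorbed by $K\Phi'A|\eta_y|^2$ when $C_3$ is large. This proves (4.10). ∎

**Proof of Proposition 4.4.** Let $M=\sup_DR$, which is finite. Let $m\ge2$ be a number to be fixed at the end. Constants $C$ do not depend on $m$, while constants $C_m$ may. We may assume that $M$ is large in terms of $m$ and the data.

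Choose a point $(\tau_*,y_*)\in D$ where $R\ge3M/4$. Then $\tau_*>2\tau_0$. Put $\eta_0=\eta(\tau_*,y_*)$. On $D$ we have $A\ge\lambda:=\theta^2/(2M^2)$, so the exponent $\beta=\lambda^{3/4}$ of Lemma 4.6 satisfies $1/\beta\le CM^{3/2}$.

**Step 1: an integral bound.** Apply (4.10) with $\nu=1$, $\zeta=1/\cosh(y-y_*)$ and

$$\Phi(z)=e^z\ \ (z\le0),\qquad\Phi(z)=(1+z/m)^m\ \ (z\ge0).$$

Since $0\le Z-R\le C$, the right side is at most $C_m\int(1+\Phi)\zeta^2$. Also $Z\le C$ at $\tau=\tau_0$. Gronwall's inequality gives

$$\int_{y_*-1}^{y_*+1}R_+^m\,dy\le C_m,\qquad\tau_0\le\tau\le\tau_1.\tag{4.12}$$

**Step 2: exponents and cylinders.** Put $\rho_*=\min\{1,\sqrt{\tau_0/2}\}$, and for $k\ge0$ define

$$\nu_k=2^k\,\frac{m\log M}M,\qquad\rho_k=\begin{cases}2^{-k}\rho_*,&\nu_k\le M^{3/4},\\2^{-k}\rho_*\,\nu_k^{-1/\beta},&\nu_k>M^{3/4}.\end{cases}$$

Then $1/M\le\nu_0\le1$ and $\rho_{k+1}\le\rho_k/2$. Let $E_k$ be the cylinder of radius $\rho_k$ with top $(\tau_*,y_*)$. It lies in $\{\tau\ge\tau_0+\lambda\}$. Set

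$$K_k=C_3(1+\nu_k),\qquad o_k=\sup_{E_k}|\eta-\eta_0|,\qquad\Lambda_k=\frac{M(1+\nu_k)}{\rho_k}.$$

We always have $o_k\le C$. Lemma 4.6, applied to (4.9), gives $o_k\le C/\nu_k$ when $\nu_k>M^{3/4}$. Furthermore,

$$\log\Lambda_k\le C(k+\log M)+CM^{3/2}\log\nu_k\,\mathbf 1_{\{\nu_k>M^{3/4}\}}.$$

Since $\nu_k$ grows geometrically,

$$\sum_kK_ko_k^2\le CM^{3/4},\qquad\sum_k\frac{\log\Lambda_k}{\nu_k}\le\frac{CM}m+CM^{3/4}\log M.\tag{4.13}$$

**Step 3: iteration.** Let $I_k=1+\iint_{E_k}e^{\nu_kR}$. Take a cutoff $0\le\zeta\le1$ that equals $1$ on $E_{k+1}$, vanishes near the parabolic boundary of $E_k$, and satisfies $\zeta_y^2+|\zeta_\tau|\le C\rho_k^{-2}$. On $E_k$,

$$R\le Z\le R+K_ko_k^2,\qquad(R_+^2+R_-^4)e^{\nu_kR}\le CM^4(1+e^{\nu_kR}).$$

The second bound uses $R\le M$ and $\nu_k\ge1/M$. Apply (4.10) with $\Phi(z)=e^{\nu_kz}$ and use $A\ge\lambda$. For $\varphi=\zeta e^{\nu_kZ/2}$ we obtain on $E_k$

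$$\sup_\tau\int\varphi^2\,dy+\iint\varphi_y^2\le\Lambda_k^C\,e^{\nu_kK_ko_k^2}I_k.$$

Since $\sup_y\varphi^2\le2\int\varphi_y^2\,dy$,

$$I_{k+1}\le1+\iint\varphi^4\le\Lambda_k^C\,e^{2\nu_kK_ko_k^2}I_k^2.$$

As $\nu_{k+1}=2\nu_k$, this says

$$\frac{\log I_{k+1}}{\nu_{k+1}}\le\frac{\log I_k}{\nu_k}+K_ko_k^2+C\,\frac{\log\Lambda_k}{\nu_k}.\tag{4.14}$$

**Step 4: conclusion.** Split $E_0$ according to whether $R\le M/4$. By (4.12) and Chebyshev's inequality,

$$I_0\le1+2M^{m/4}+M^m\,C_m(4/M)^m.$$

Hence $\nu_0^{-1}\log I_0\le M/4+C_mM/\log M$.

For fixed $M$ we have $\nu_k^{-1}\log\rho_k\to0$. Continuity of $R$ therefore gives

$$\liminf_k\nu_k^{-1}\log I_k\ge R(\tau_*,y_*)\ge3M/4.$$

Sum (4.14), use (4.13), and divide by $M$:

$$\frac34\le\frac14+\frac Cm+\frac{C_m}{\log M}+CM^{-1/4}\log M.$$

Fixing $m\ge4C$, we obtain a bound on $M$ that depends only on the data. ∎

### 4.3. The equilibrium strategy

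**Proof of Theorem 4.1.**

**Step 1: existence.** Put $\delta=\min\{\delta_0,\frac12\min_ib_i(M_*)\}$. By Proposition 4.4, $b_i(R^i)\ge2\delta$ on $D_{\tau_1}$. The $R^i$ are uniformly continuous, so the maximality of $\tau_1$ forces $\tau_1=T$. Thus the solution of Lemma 4.3 satisfies (3.3) on $D_T$. It is regular, with bounds depending only on the data, and it is an equilibrium by Theorem 3.2.

**Step 2: a dichotomy.** Let $a$ be the exposure of any regular equilibrium in $\Pi_L$. We show that each $a_i$ is either identically zero or bounded below by a positive constant.

Near a point with $\tau>0$ and $a_i\ne0$, the $i$-th equation in (3.2) is uniformly parabolic. Its source $\sum_{k\ne i}q_{ik}F^{kj}$ is Hölder continuous by Lemma 3.1. Solve the Dirichlet problem on a small cylinder with boundary values $F^{ij}$. The Feynman–Kac formula identifies the solution with $F^{ij}$, which is therefore $C^{1,2}$ there. By Theorem 3.2, $a_i=b_i(R^i)>0$ at every such point.

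Let $\Lambda\ge\bar a_i$ be a Lipschitz constant of $a_i$ in $y$, and put $\ell=\bar a_i/(2\Lambda)$. Suppose that $\tau>0$ and $0<\varepsilon=a_i(\tau,y_0)<\bar a_i/2$. Then $a_i<\bar a_i$ on $[y_0,y_0+\ell]$. On any subinterval $[y_0,y_1]$ where $a_i>0$, Lemma 3.1 gives

$$\int_{y_0}^{y_1}\frac{\theta_i}{a_i}\,dy=\int_{y_0}^{y_1}R^i\,dy=\int_{y_0}^{y_1}\kappa^i\,dy-\big[\log w^i_y\big]_{y_0}^{y_1}\le C_a,$$

where $C_a$ depends on the strategy but not on the point. The integral would diverge as $y_1$ approached a zero of the Lipschitz function $a_i$. So $a_i$ has no zero in $[y_0,y_0+\ell]$, and

$$\frac{\theta_i}\Lambda\log\Big(1+\frac{\Lambda\ell}\varepsilon\Big)\le C_a.$$

This bounds $\varepsilon$ away from zero. The dichotomy follows because $a_i$ is continuous and $D_T$ is connected.

**Step 3: uniqueness.** Let $S^0=\{i:a_i\equiv0\}$. For $i\notin S^0$, local Schauder estimates show that $F^{ij}$ is $C^{1,2}$ up to $\tau=0$. For $i\in S^0$, conditioning on the first jump gives

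$$F^{ij}(\tau,y)=e^{q_{ii}\tau}\mathbf 1_{\{i=j\}}U_j(y+r_i\tau)+\sum_{k\ne i}q_{ik}\int_0^\tau e^{q_{ii}h}F^{kj}(\tau-h,y+r_ih)\,dh.$$

This is a linear Volterra system for $(F^{ij})_{i\in S^0}$. It commutes with $\partial_y$, and its forcing has two continuous $y$-derivatives. Picard iteration shows that the solution has them too, and the equation then shows that it is $C^{1,2}$.

Theorem 3.2 now gives $a_i=b_i(R^i)>0$ for $i\in S^0$, so $S^0$ is empty. Any two regular equilibria therefore solve (4.1) for a common small $\delta$. They coincide by Lemma 4.3. ∎

## 5. The problem without a cap and economic analysis

By Theorems 3.2 and 4.1, the following criterion holds.

> **(E)** A regular strategy $\hat\pi$ is an equilibrium in $\Pi_\infty$ if and only if $\hat\pi=\hat\pi^L$ for some, and then every, $L>\sup|\hat\pi|/x$.

Indeed, an equilibrium in $\Pi_\infty$ is an equilibrium in each $\Pi_L$ that contains it. Conversely, if $b_i(R^i)<\bar a_i$, then $R^i>0$ and $b_i(R^i)=\theta_i/R^i$ is the maximizer over $\mathbb R$.

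### 5.1. CRRA utilities with any number of regimes

**Corollary 5.1.** *Let $\gamma_j\equiv\alpha_j>0$ for all $j$. For every $T$ there is exactly one regular equilibrium in $\Pi_\infty$, namely*

$$\hat\pi(t,x,i)=\frac{\mu_i-r_i}{\sigma_i^2R^i(T-t)}\,x,\qquad R^i=\frac{\sum_{j\in S_i}\alpha_jp_{ij}e^{z^{ij}}}{\sum_{j\in S_i}p_{ij}e^{z^{ij}}},\tag{5.1}$$

*where $z^{ij}=v^{ij}-y$ depends only on $\tau$. For $\alpha_j\ne1$, the functions $G^{ij}=p_{ij}e^{(1-\alpha_j)z^{ij}}$, with $G^{ij}=0$ for $j\notin S_i$, satisfy*

$$\frac{dG^{ij}}{d\tau}=(1-\alpha_j)\Big(r_i+\frac{\theta_i^2}{R^i}-\frac{\alpha_j\theta_i^2}{2(R^i)^2}\Big)G^{ij}+\sum_kq_{ik}G^{kj},\qquad G^{ij}(0)=\mathbf 1_{\{i=j\}}.\tag{5.2}$$

*Proof.* Translation in $y$ maps regular equilibria in $\Pi_L$ to regular equilibria. By uniqueness, the exposure of $\hat\pi^L$ does not depend on $y$. Hence $v^{ij}_y=1$, and (3.1) reduces to the formula for $R^i$ in (5.1). In particular $R^i\ge\min_j\alpha_j$, so (E) applies for large $L$. Equation (5.2) is (3.2) in this case. ∎

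The equilibrium proportion thus lies between the Merton fractions for the largest and the smallest risk aversion among the reachable regimes.

**Remark 5.2.** For $N=2$, the ODEs of Chen et al. (2024) amount to (5.1)–(5.2) with $G^{ij}=e^{(1-\alpha_j)z^{ij}}$ and $G^{ij}(0)=1$. The two strategies differ in general. To see this, let $q_{12}>0$, let $\alpha_1\ne\alpha_2$ both differ from $1$, and put

$$c_{kj}=r_k+\frac{\theta_k^2}{\alpha_k}-\frac{\alpha_j\theta_k^2}{2\alpha_k^2}.$$

Both systems give $z^{11}=c_{11}\tau+o(\tau)$. Theirs gives $z^{12}=c_{12}\tau+o(\tau)$, whereas (5.2) gives

$$z^{12}=\tfrac12(c_{12}+c_{22})\tau+o(\tau).$$

The average arises because a chain conditioned to switch in a short interval spends half of it, on average, in each regime. If $c_{12}\ne c_{22}$, the two values of $R^1$ differ for small $\tau>0$. By uniqueness, their strategy is then not an equilibrium for (2.2). In their baseline numerical example, $c_{12}=7/100$ and $c_{22}=11/300$.

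### 5.2. Wealth-dependent risk aversion

**Theorem 5.3.** *Let Assumption 2.2 hold, and put $\underline\gamma=\min_j\inf\gamma_j$.*

*(a) There is at most one regular equilibrium in $\Pi_\infty$, and there is none if $\underline\gamma\le0$.*

*(b) If $\underline\gamma>0$, there is $T^*\in(0,\infty]$ such that a regular equilibrium in $\Pi_\infty$ exists exactly when $T<T^*$. If $T^*<\infty$, then $\sup\hat\pi/x\to\infty$ as $T\uparrow T^*$.*

*(c) Given the market, $T$, $\bar\gamma$ and $\gamma_0>0$, there is $\varepsilon>0$ such that a regular equilibrium in $\Pi_\infty$ exists whenever $\underline\gamma\ge\gamma_0$ and $|\gamma_j'|\le\varepsilon$ for all $j$.*

*Proof.* (a) Uniqueness follows from (E). If the equilibrium exists, then $R^i\ge\theta_i/(\sigma_iL)$ for some finite $L$. Setting $\tau=0$ gives $\underline\gamma>0$.

(b) By uniqueness, the exposure $a^L$ of $\hat\pi^L$, as a function of $(\tau,y)$, does not depend on the horizon. The function

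$$\ell_L(T)=\max_i\sup_{D_T}a_i^L/\sigma_i$$

is continuous and nondecreasing, and $\ell_L(0)\le\max_i\theta_i/(\sigma_i\underline\gamma)$. By (E), the horizons that admit an equilibrium form the set $\bigcup_L\{T>0:\ell_L(T)<L\}$. This is a nonempty interval $(0,T^*)$.

Suppose that $T^*<\infty$ and $\sup\hat\pi/x\le L$ for all $T<T^*$. Then $\ell_{L+1}(T^*)\le L$, so $T^*$ belongs to this set, a contradiction.

(c) Fix $L>\max_i\theta_i/(\sigma_i\gamma_0)$ and suppose that the claim fails. By (E), there is a sequence of utilities with $\|(\gamma_j^k)'\|_\infty\to0$ whose equilibrium exposures in $\Pi_L$ satisfy $a_i^k(\tau_k,y_k)\to\bar a_i$ for some $i$. After rescaling wealth and normalizing the utilities, we may assume that $y_k=0$, $U_j^k(0)=0$ and $(U_j^k)'(0)=1$.

The bounds in Theorem 4.1 and Lemma 4.2 depend on the utilities only through $\bar\gamma$. Along a subsequence, $\tau_k$ converges and $\gamma_j^k$ converges locally uniformly to a constant $\alpha_j\ge\gamma_0$. The exposures, and the functions $v^{ij}$ with their first two $y$-derivatives, also converge locally uniformly.

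The limit is a regular solution of (3.2)–(3.3) for CRRA utilities, and it touches the cap. But the proof of Corollary 5.1 shows that this solution satisfies $a_i\le\theta_i/\gamma_0<\bar a_i$, a contradiction. ∎

Part (a) shows that the cap cannot be dropped from Theorem 4.1 in its full generality. Under a cap, the equilibrium proportion tends to $b_i(\gamma_i(\log x))/\sigma_i$ as $t\uparrow T$, uniformly in $x$. Near the horizon the investor therefore holds approximately the capped Merton fraction for the current regime and current wealth.

## 6. Conclusion

Under Assumption 2.2 and any finite leverage cap, the portfolio problem with beliefs-dependent utilities has a unique regular equilibrium, for every horizon and number of regimes. The central estimate is the upper bound on effective risk aversion, which keeps the extended HJB system uniformly parabolic. When relative risk aversion has a positive lower bound, the cap can be removed for short horizons and for slowly varying risk aversion, including CRRA utilities. Whether $T^*=\infty$ always holds in Theorem 5.3(b), and whether uniqueness extends to merely measurable strategies, remain open.
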